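# A Short Proof of the Logarithmic Moment Inequality for Dynamic Thinning

Claude

*Autonomous unpublished manuscript*

Dynamic thinning generates a random variate $X$ whose hazard rate $h$ is nonincreasing, with $h(0)<\infty$. Devroye bounded its expected number of iterations $E(N)$ in terms of $\lambda=E(\log_+(h(0)X))$. We prove the stronger inequality $E(N)\le(p+1+2\lambda)/(1+\log p)$, valid for all $p\ge1$, from two one-line expectations and the inequality $1+\log z\le z$. Variants of the argument recover his other moment bounds, and show that the worst case of $E(N)$ over such distributions with $\lambda\le L$ is asymptotic to $L/\log L$ as $L\to\infty$.

## 1. INTRODUCTION

Suppose that a distribution on $[0,\infty)$ is to be sampled, and that only its hazard rate $h$ can be evaluated. Its cumulative hazard rate, distribution function and density are

$$H(x)=\int_0^x h(y)\,dy,\qquad F(x)=1-e^{-H(x)},\qquad f(x)=h(x)(1-F(x)).$$

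The thinning method of Lewis and Shedler [5] examines the points of a Poisson process of rate $g\ge h$ in increasing order, and stops at a point $x$ with probability $h(x)/g(x)$. Let $X$ be the output and $N$ the number of points examined. For fixed $g$, the integral $\int_0^X g$ is a stopped sum of $N$ standard exponential variables, so $E(N)=E(\int_0^X g)$ by Wald's equation. This formula is Theorem 1 of Devroye [2].

The dominating rate may also be revised during the run (Ogata [7]). When $h$ is nonincreasing and $h(0)<\infty$, the dynamic thinning algorithm of [2] lowers it to the latest value of $h$ after each rejection. The analysis is then harder. Put

$$Y=\log_+(h(0)X),\qquad \lambda=E(Y),\qquad \mu=E(h(0)X),$$

where $\log_+x=\max(\log x,0)$. The main result of [2], its Theorem 5, states that for finite $\lambda$,

$$E(N)\le\inf_{p>2}\left(4p+2+\frac{2\lambda}{\log(p-1)}\right)\le 10+\frac{2\lambda}{\log^2(1+\lambda)}+\frac{2\lambda}{\log\left(1+\frac{\lambda/2}{\log^2(1+\lambda)}\right)}.\tag{1}$$

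The only earlier proof that we know is Devroye's (see also [3, Chapter VI]). It sorts the iterations into two classes, according to whether $h$ drops by a factor of at least $p$. It then covers the event $[N>n]$ by three events, derives a tail bound with three free parameters, and sums this bound along suitable parameter sequences.

We keep Devroye's underlying observation, that an iteration with a small chance of acceptance lowers $h$ by a large factor, but apply it to the whole run at once. The *sum* of the acceptance probabilities has mean one, and their *product* is $h(X)/h(0)$. Comparing sum and product proves (1) with no classification of iterations and no tail bound. The proof is in Section 3.1. Sections 3.2 and 3.3 give refinements that are not needed for (1).

The tools are classical. The identity for the sum is the usual Wald-type computation, and our use of $1+\log z\le z$ with a comparison function is the standard proof of Gibbs' inequality (see Cover and Thomas [1]). We have not found them applied to dynamic thinning before.

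## 2. DYNAMIC THINNING FOR DHR DISTRIBUTIONS

From here on, the distribution has a decreasing hazard rate (DHR) that is bounded: $h$ is nonincreasing, $h(0)<\infty$ and $H(\infty)=\infty$. In particular, $h>0$ everywhere.

Let $E_1,E_2,\ldots$ be standard exponential and $U_1,U_2,\ldots$ uniform on $[0,1]$, all independent. Starting from $T_0=0$, define for every $i\ge1$

$$T_i=T_{i-1}+\frac{E_i}{h(T_{i-1})},\qquad R_i=\frac{h(T_i)}{h(T_{i-1})}\in(0,1].$$

The algorithm stops at $N=\min\{i:U_i\le R_i\}$ and returns $X=T_N$.

Replacing $h(x)$ by $h(x/h(0))/h(0)$ multiplies each $T_i$ by $h(0)$ and leaves $R_i$, $N$, $Y$ and $\mu$ unchanged. *All proofs therefore assume that $h(0)=1$.*

The validity of the algorithm is known, and the analysis in [2] takes it as given. We include a verification to keep this article self-contained.

**FACT:** $N$ is almost surely finite, and $X$ has density $f$.

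**PROOF:** Fix $x>0$. For $0\le t\le x$, let $u(t)$ be the probability that the algorithm, started at $T_0=t$, accepts no point of $[t,x]$. Conditioning on the first iteration gives

$$u(t)=e^{-h(t)(x-t)}+\int_t^x e^{-h(t)(s-t)}\,(h(t)-h(s))\,u(s)\,ds.$$

The function $v(t)=e^{H(t)-H(x)}$ solves the same equation, because the integrand is then, for almost all $s$, the derivative of $-e^{-h(t)(s-t)}v(s)$. Subtracting, we get $\sup|u-v|\le(1-e^{-x})\sup|u-v|$, so $u=v$. Hence $P(N<\infty,\,X\le x)=1-v(0)=F(x)$, which tends to $1$ as $x\to\infty$. ∎

## 3. UPPER BOUNDS FOR $E(N)$

### 3.1. A Logarithmic Moment Inequality

**THEOREM 1:** For every DHR distribution with $h(0)<\infty$, and every $p\ge1$,

$$E(N)\le\frac{p+1+2\lambda}{1+\log p}.$$

In particular, (1) holds whenever $\lambda<\infty$.

**PROOF:** Let $S=R_1+\cdots+R_N$ and $W=e^{-2Y}/h(X)$. Since $U_i$ is independent of the pair formed by $R_i$ and the indicator $I_{N\ge i}$,

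$$E(S)=\sum_{i\ge1}E(R_iI_{N\ge i})=\sum_{i\ge1}P(N=i)=1.$$

Since $X$ has density $h(1-F)$,

$$E(W)=\int_0^\infty\min(1,x^{-2})\,(1-F(x))\,dx\le2.$$

The product $R_1\cdots R_N$ telescopes to $h(X)$. So the $N+1$ positive numbers $pR_1,\ldots,pR_N,W$ have product $p^Ne^{-2Y}$ and sum $pS+W$. Adding the inequalities $1+\log z\le z$ for these numbers gives

$$(1+\log p)N+1\le pS+W+2Y.$$

Taking expectations proves the bound.

For $p>2$, the bound is at most $p+1+2\lambda/\log(p-1)$, which gives the first inequality of (1). The second is the substitution $p=2+\lambda/(2\log^2(1+\lambda))$, as in [2]. ∎

**REMARK:** Every term in the last display is nonnegative, so the finiteness of $E(N)$ need not be known in advance. The choice $p=e$ gives $E(N)\le2+\lambda$.

### 3.2. An Entropy Inequality

Leaving $W$ out of the proof above leads to the quantity

$$\eta=E\left(\log\frac{h(0)}{h(X)}\right)\in[0,\infty].$$

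It is well known that $1+\eta$ is the differential entropy of $h(0)X$; see McFadden [6], or Eliazar and Reuveni [4]. The second inequality below consists of standard maximum entropy bounds. The idea of bounding an entropy by a logarithmic moment appears, for integer variables, in Wyner [8].

**THEOREM 2:** For every DHR distribution with $h(0)<\infty$,

$$E(N)\log E(N)\le\eta\le\min\bigl(\log\mu,\ \lambda+2\log(1+\lambda)\bigr).$$

**PROOF:** Add the inequalities $1+\log z\le z$ for $pR_1,\ldots,pR_N$ only, and take expectations. This gives $(1+\log p)E(N)\le p+\eta$ for all $p\ge1$. If $\eta$ is finite, so is $E(N)$, and $p=E(N)$ yields the first inequality.

Next, let $q$ be a density on $[0,\infty)$ with $0<q\le1$. The choice $z=q(X)/f(X)$ gives

$$1+H(X)+\log\frac1{h(X)}\le\frac{q(X)}{f(X)}+\log\frac1{q(X)}.$$

Since $H(X)$ is standard exponential and $E(q(X)/f(X))=1$, we obtain $\eta\le E(\log(1/q(X)))-1$.

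We have $\mu\ge1$, because $1-F(x)\ge e^{-x}$. When $\mu$ is finite, $q(x)=e^{-x/\mu}/\mu$ gives $\eta\le\log\mu$. Finally, take

$$q(x)=\frac{\min(1,1/x)}{2(1+\log_+x)^2}.\tag{2}$$

By Jensen's inequality, $\eta\le\lambda+2E(\log(1+Y))+\log2-1\le\lambda+2\log(1+\lambda)$. ∎

**REMARK:** With $m=E(N)$, Theorem 2 gives $m^m\le\mu$. Hence $m\le\mu$ and $m\le\max(2,\sqrt\mu)$. These imply Theorem 4 of [2], which is the bound $m\le\min(\mu,(8\mu)^{1/2}+4(8\mu)^{1/4})$.

**EXAMPLE:** *The Pareto distribution.* Let $h(x)=a/(1+x)$ with $0<a\le1$. The ratios $R_i=a/(a+E_i)$ are independent and identically distributed. So $N$ is geometric, as was found in [2], and

$$\frac1{E(N)}=\int_0^\infty\frac{a\,e^{-z}}{a+z}\,dz\le a\left(\log\left(1+\frac1a\right)+1\right),$$

where the integral has been split at $z=1$. Also, $\lambda\le E(\log(1+X))=E(H(X))/a=1/a$.

Let $M(L)$ be the supremum of $E(N)$ over all DHR distributions with $h(0)<\infty$ and $\lambda\le L$. For $L\ge1$, the case $a=1/L$ and Theorem 2 give

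$$M(L)\ge\frac{L}{1+\log(1+L)},\qquad M(L)\log M(L)\le L+2\log(1+L).$$

Therefore $M(L)\sim L/\log L$ as $L\to\infty$. The right-hand side of (1) is asymptotically twice as large.

### 3.3. An Inequality for Heavier Tails

The closing remark of [2] gives a bound that can be finite when $\lambda=\infty$. It is the case $c=6$ of the next theorem. Our comparison of sum and product holds for all $p$ on each run, so we can choose $p$ after seeing $Y$.

**THEOREM 3:** For each $c>2$ there is a constant $A$, depending only on $c$, such that for every DHR distribution with $h(0)<\infty$,

$$E(N)\le A+E\left(\frac{Y}{\log(1+Y)}\left(1+c\,\frac{\log(1+\log(1+Y))}{\log(1+Y)}\right)\right).$$

(At $Y=0$ the expression is defined by continuity.)

**PROOF:** Repeat the proof of Theorem 1 with $W=2q(X)/h(X)$, where $q$ is the density (2). Again $E(W)\le2$, and for all $p\ge1$,

$$(1+\log p)N\le pS+W+Y+2\log(1+Y).$$

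The inequality $\log z\le z$ at $z=e^{S/2}/p$ reads $pS\le2p\log p+2e^{S/2}$. Consequently,

$$N\le2e^{S/2}+W+\psi(Y),\qquad\text{where}\quad\psi(y)=\inf_{p\ge1}\left(2p+\frac{y+2\log(1+y)}{1+\log p}\right).$$

We claim that $P(S>s+1)\le e^{-s}$ for $s\ge0$. Condition on the whole sequence $R_1,R_2,\ldots$. If no partial sum exceeds $s$, then $S\le s$. Otherwise, let $R_1+\cdots+R_k$ be the first that does. It is at most $s+1$, so $S>s+1$ forces $N>k$. The latter event has conditional probability $\prod_{i\le k}(1-R_i)\le e^{-s}$, which proves the claim. Thus $E(e^{S/2})\le2\sqrt e$, and since $4\sqrt e+2<9$,

$$E(N)\le9+E(\psi(Y)).$$

For large $y$, write $\ell=\log(1+y)$ and take $p=y/\ell^2$. Then $1+\log p=\ell-2\log\ell+O(1)$, so

$$\psi(y)\le\frac y\ell\left(1+\frac{2\log\ell+O(1)}{\ell}\right)\le\frac y\ell\left(1+c\,\frac{\log(1+\ell)}{\ell}\right)$$

for all $y\ge y_0$, where $y_0$ depends only on $c$. For $y<y_0$, the choice $p=1$ gives $\psi(y)\le2+3y_0$. The theorem follows with $A=11+3y_0$. ∎
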